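# Truth-tracking with Unequal Voters: When Does Size Matter?

Claude

*Autonomous unpublished manuscript*

## Abstract

In epistemic approval voting, each voter reports the alternatives she finds plausible, and the aim is to identify the correct one. Allouche, Lang and Yger characterized the Mallows noises whose maximum likelihood rule favors small ballots, assuming that all voters are equally reliable. We remove this assumption. For any prescribed range of reliabilities, we give a closed-form condition that is necessary and sufficient for the rule to be size-decreasing in every population within that range. Their theorem is the case of a one-point range. We then give a rule that needs no knowledge of the weights. With $m$ alternatives and nonnegative, nonincreasing optimal weights, its error exponent is at least $(1-1/m)H$, where $-\ln(1-H)$ is the optimal exponent for a known noise. No rule can improve the constant $1-1/m$, and no fixed choice of weights guarantees any positive constant.

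## 1 Introduction

Epistemic social choice treats an election as an estimation problem: one alternative is correct, and each ballot is imperfect evidence about it. With approval ballots, a voter also reveals something about herself. An annotator who narrows a photograph of a bird down to two species probably knows more than one who ticks seven. This suggests using a *size-decreasing* rule, in which an approval counts for less when it comes from a larger ballot.

Allouche, Lang and Yger (2022a), henceforth ALY, asked when such a rule is a maximum likelihood estimator. In their model, a ballot at distance $d$ from the truth has probability proportional to $\phi^d$. Their main theorem gives the answer when all voters have the same $\phi$. However, size can signal reliability only if reliabilities differ. For that case, ALY consider separable distances and give a sufficient condition for the expected ballot size to grow with $\phi$. This leaves open when the maximum likelihood rule is size-decreasing.

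We answer this question for voters whose hidden parameters are drawn from a population.

- **Arbitrary neutral distances.** Theorem 2 characterizes the distances whose rule is size-decreasing for every population in a given range. It contains the theorem of ALY, and shows that their condition alone is no longer sufficient.
- **Separable distances.** Theorem 4 gives an exact condition for each heterogeneous population. The same condition applies when the individual parameters are fixed and estimated together with the truth.
- **Unknown noise.** The optimal weights depend on the population, which is rarely known. Theorems 5 and 7 show that they can be fitted on the single profile at hand, with the best possible constant in the error guarantee.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 proves the characterizations, Section 5 treats unknown noise, and Section 6 concludes.

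## 2 Related Work

**Epistemic social choice.** The maximum likelihood view of voting goes back to Condorcet; see Young (1988). For known, unequal competences, optimal weights were found by Nitzan and Paroush (1982). Approval ballots have been studied when the truth is a ranking (Procaccia and Shah 2015; Caragiannis and Micha 2017) or a committee (Allouche, Lang and Yger 2022b). The closest work is that of ALY, whose framework we use. We know of no earlier extension of their characterization to unequal voters.

**Crowdsourcing.** Shah, Zhou and Peres (2015) design incentives for approval answers. Beñaran-Muñoz, Hernández-González and Pérez (2018) experiment with weights inversely proportional to ballot size. Methods descending from Dawid and Skene (1979) learn reliabilities across many questions, whereas we observe one ballot per voter.

**Universal testing.** The rule in Section 5 is a generalized likelihood test. Comparing such tests with the exponent attainable under known parameters follows Feder and Merhav (2002). Li, Nitinawarat and Veeravalli (2014) use one to find an outlier among independent sequences, and show that its exponent approaches the optimum as the number of sequences grows. In our problem the approvals of different alternatives are dependent, the parameters are ordered, and we obtain a sharp constant for every $m$.

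## 3 Framework

There are $n\ge3$ voters and a set $\mathcal X$ of $m\ge3$ alternatives, one of which is the ground truth. A ballot is a nonempty proper subset of $\mathcal X$. Ballots are independent given the truth.

All our noises are neutral and positive. Thus a *noise* $P$ is given by numbers $u_j,v_j>0$ for $1\le j\le m-1$, with
$$P(A\mid a)=\begin{cases}u_{|A|}&\text{if }a\in A,\\ v_{|A|}&\text{if }a\notin A.\end{cases}$$
Its *weights* are $w_j=\ln(u_j/v_j)$.

A *neutral distance* is any real function of the form $d(a,A)=\psi_d(|\{a\}\cap A|,|A|)$. We write
$$x_j=\psi_d(1,j),\qquad y_j=\psi_d(0,j),\qquad \Delta\psi_d(j)=y_j-x_j.$$
The *anonymous Mallows noise* with dispersion $\phi>0$ is $P_\phi(A\mid a)=\phi^{d(a,A)}/\beta(\phi)$, where $\beta(\phi)$ normalizes. Every noise has this form for some distance: take $\phi=1/e$ and $d=-\ln P$.

**Definition 1 (Population).** A population on $\Phi\subseteq(0,\infty)$ is a finitely supported probability distribution $\mu$ on $\Phi$. Each voter independently draws an unobserved dispersion from $\mu$, so her ballot follows the noise $P_\mu=\sum_\phi\mu(\phi)P_\phi$. We denote its maximum likelihood rule by $\zeta_{d,\mu}$.

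Allowing infinite support yields no further noises, since the mean of a bounded random vector lies in the convex hull of its values.

**Definition 2 (Size Approval Rule).** For $w\in\mathbb R^{m-1}$, the rule $F_w$ returns the set of maximizers of
$$app_w(a)=\sum_{i:\,a\in A_i}w_{|A_i|}.$$
A rule is *size-decreasing* if, for some strictly decreasing $z$, it agrees with $F_z$ on all $n$-voter profiles.

The next proposition is essentially the argument of ALY. We use their test profile and also cover weights of either sign.

**Proposition 1.** *The maximum likelihood rule of a noise with weights $w$ is $F_w$. For every $w\in\mathbb R^{m-1}$, the rule $F_w$ is size-decreasing if and only if $w$ is strictly decreasing.*

*Proof.* The log-likelihood of $a$ is $\sum_i\ln v_{|A_i|}+app_w(a)$, which gives the first claim.

For the nontrivial direction of the second, let $F_w=F_z$ with $z$ strictly decreasing. Unanimous profiles show that $w_k$ and $z_k$ have the same sign (positive, zero or negative) for each $k$. Fix $j\le m-2$. If $z_j\ge0\ge z_{j+1}$, the signs already give $w_j>w_{j+1}$.

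If $z_{j+1}>0$, choose distinct $a,b,c$ and a set $Y$ of $j-1$ further alternatives. Take the ballots $Y\cup\{a\}$ and $Y\cup\{b,c\}$, together with $n-2$ copies of $\{a,b\}$. We have $z_2\ge z_{j+1}>0$, and the first inequality is strict if $Y\neq\emptyset$. So $a$ is the unique winner under $z$. It therefore beats $b$ under $w$, which means $w_j>w_{j+1}$.

If $z_j<0$, complement all ballots. This turns $F_w$ into $F_{\tilde w}$ with $\tilde w_k=-w_{m-k}$, and likewise for $z$. The vector $\tilde z$ is strictly decreasing and $\tilde z_{m-j}>0$, so the previous case applies at index $m-j-1$. ∎

## 4 Non-anonymous Noise and Size-decreasing Approval Rules

### 4.1 The General Case

For $1\le j\le m-2$, define
$$\delta_j=\Delta\psi_d(j)-\Delta\psi_d(j+1),\qquad \sigma_j=|x_j-y_{j+1}|,\qquad \tau_j=|y_j-x_{j+1}|.$$
The theorem of ALY states that, for a common dispersion $\phi\in(0,1)$, the maximum likelihood rule is size-decreasing exactly when every $\delta_j$ is positive. Our main result is the following.

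**Theorem 2.** *Let $d$ be a neutral distance, and let $\Phi\subset(0,1)$ have least element $\phi_-$ and greatest element $\phi_+$. Put $h_*=\frac12\ln(\phi_+/\phi_-)$. Then $\zeta_{d,\mu}$ is size-decreasing for every population $\mu$ on $\Phi$ if and only if, for all $1\le j\le m-2$, we have $\delta_j>0$ and*
$$(\phi_-\phi_+)^{\delta_j/2}\cosh(\tau_jh_*)<\cosh(\sigma_jh_*)+\sqrt{(1-\phi_-^{\delta_j})(1-\phi_+^{\delta_j})}.\tag{1}$$

For $\Phi=\{\phi\}$, inequality (1) reads $\phi^{\delta_j}<2-\phi^{\delta_j}$, which follows from $\delta_j>0$. This recovers the theorem of ALY.

*Proof.* Fix $j$ and drop it from $\delta_j,\sigma_j,\tau_j$. The probabilities $u_k(\mu),v_k(\mu)$ of $P_\mu$ are linear in $\mu$. By Proposition 1, we must decide when
$$D(\mu)=u_j(\mu)v_{j+1}(\mu)-v_j(\mu)u_{j+1}(\mu)$$
is positive for all $\mu$.

*Step 1: two types of voters suffice.* We use a standard extreme-point argument. Suppose $D(\mu)\le0$, and let $r=u_j(\mu)/v_j(\mu)$. Consider the polytope of populations $\nu$ on the support of $\mu$ that satisfy $u_j(\nu)=rv_j(\nu)$. On this polytope,
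$$D(\nu)=v_j(\nu)\,[\,rv_{j+1}(\nu)-u_{j+1}(\nu)\,].$$
The bracket is linear and is nonpositive at $\mu$, so it is nonpositive at some vertex. The polytope is defined by nonnegativity and two linear equations. Hence this vertex has at most two nonzero coordinates.

*Step 2: the condition for two types.* Take dispersions $\chi\le\phi$ in proportions $\mu_1,\mu_2$, and put
$$h=\tfrac12\ln\frac\phi\chi,\qquad s=\frac{\mu_1\chi^{(x_j+y_{j+1})/2}}{\beta(\chi)},\qquad t=\frac{\mu_2\phi^{(x_j+y_{j+1})/2}}{\beta(\phi)}.$$
We have $y_j+x_{j+1}=x_j+y_{j+1}+\delta$, and for all real $x,y$,
$$\chi^x\phi^y+\chi^y\phi^x=2(\chi\phi)^{(x+y)/2}\cosh((x-y)h).$$
Expanding $D$ therefore gives
$$D=(1-\chi^\delta)s^2+(1-\phi^\delta)t^2+2\left[\cosh(\sigma h)-(\chi\phi)^{\delta/2}\cosh(\tau h)\right]st.$$
As the proportions vary, $(s,t)$ takes every direction in the nonnegative quadrant. A form $c_1s^2+c_2t^2+2c_3st$ is positive in all these directions exactly when $c_1,c_2>0$ and $c_3>-\sqrt{c_1c_2}$. So $D>0$ for all proportions if and only if $\delta>0$ and
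$$(\chi\phi)^{\delta/2}\cosh(\tau h)<\cosh(\sigma h)+\sqrt{(1-\chi^\delta)(1-\phi^\delta)}.\tag{2}$$
Taking $(\chi,\phi)=(\phi_-,\phi_+)$ proves necessity.

*Step 3: the extreme pair suffices.* Assume $\delta>0$ and (1). By Steps 1 and 2, it remains to prove (2) whenever $\phi_-\le\chi\le\phi\le\phi_+$.

Multiply both $\chi$ and $\phi$ by $\phi_+/\phi$. This preserves $h$, can only increase the left side of (2), and can only decrease the right side. We may thus assume $\phi=\phi_+$ and $\chi=\phi_+e^{-2h}$, with $0\le h\le h_*$.

Let $\gamma=\phi_+^{-\delta}>1$. After division by $(\chi\phi)^{\delta/2}$, inequality (2) becomes $\Theta(h)>0$, where
$$\Theta(h)=\underbrace{\gamma e^{\delta h}\cosh(\sigma h)}_{G_1(h)}+\underbrace{\sqrt{(\gamma-1)(\gamma e^{2\delta h}-1)}}_{G_2(h)}-\cosh(\tau h).$$

If $\tau\le\sigma+\delta$, then $\cosh(\tau h)\le e^{\delta h}\cosh(\sigma h)<G_1(h)$ for all $h\geq0$, and we are done.

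Suppose $\tau>\sigma+\delta$. Since $G_1$ is a positive combination of $e^{(\delta+\sigma)h}$ and $e^{(\delta-\sigma)h}$, we have $G_1''\le(\sigma+\delta)^2G_1$. With $q=\gamma e^{2\delta h}$, differentiation gives
$$G_2''=\delta^2\,\frac{q(q-2)}{(q-1)^2}\,G_2\le\delta^2G_2.$$
Consequently $\Theta''<\tau^2\Theta$. Now $\Theta(0)=2(\gamma-1)>0$, and $\Theta(h_*)>0$ by (1). If the minimum of $\Theta$ on $[0,h_*]$ were nonpositive, it would be attained at an interior point. There we would have $0\le\Theta''<\tau^2\Theta\le0$, a contradiction. ∎

When voters can be arbitrarily reliable, the condition simplifies.

**Corollary 3.** *Let $\Phi\subseteq(0,1)$ satisfy $\inf\Phi=0$. Then $\zeta_{d,\mu}$ is size-decreasing for every population on $\Phi$ if and only if $\delta_j>0$ and $\tau_j\le\sigma_j+\delta_j$ for all $j$. When $\Delta\psi_d$ is positive, this says exactly that $\Delta\psi_d$ is strictly decreasing and $\psi_d(1,\cdot)$ is nondecreasing.*

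*Proof.* Apply Theorem 2 to the finite subsets of $\Phi$. The condition $\delta_j>0$ is necessary, so assume it. If $\tau_j\le\sigma_j+\delta_j$, Step 3 shows that (1) always holds. Otherwise, fix $\phi_+\in\Phi$ and let $\phi_-\to0$ in $\Phi$. Since $G_1(h)+G_2(h)=O(e^{(\sigma_j+\delta_j)h})$, inequality (1) eventually fails.

Using $2\min(x,y)=x+y-|x-y|$, the inequality $\tau_j\le\sigma_j+\delta_j$ is equivalent to
$$\min(x_j,y_{j+1})\le\min(y_j,x_{j+1}).$$
When $y_j>x_j$ and $y_{j+1}>x_{j+1}$, this is equivalent to $x_j\le x_{j+1}$. ∎

**Interpretation.** The condition $\delta_j>0$ says that smaller ballots are better evidence within each type of voter. Pooling the types can reverse this comparison, as in the paradox of Simpson (1951). Inequality (1) states exactly when a reversal is impossible. It involves only the most and least reliable types, and not the normalizing function $\beta$.

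**Example 1.** The Jaccard distance has $x_j=1-1/j$ and $y_j=1$. By Corollary 3, its rule is size-decreasing for every population on $(0,1)$.

**Example 2.** Let $m=3$, $(x_1,x_2)=(1,0)$ and $(y_1,y_2)=(3,1)$. Here reliable voters hedge by approving the truth and one other alternative. We have $\delta_1=1$, so the condition of ALY holds. Since $\sigma_1=0$ and $\tau_1=3$, inequality (1) becomes
$$\frac12\left(\frac{\phi_+^2}{\phi_-}+\frac{\phi_-^2}{\phi_+}\right)<1+\sqrt{(1-\phi_-)(1-\phi_+)}.$$
It holds for $\Phi=[1/13,1/2]$, where the two sides are about $1.63$ and $1.68$. It fails for $\Phi=[1/14,1/2]$, where they are about $1.76$ and $1.68$.

### 4.2 The Separable Case

Suppose that $\psi_d(t,j)=f(t)+g(j)$, with $\Delta f=f(0)-f(1)>0$. Then every $\delta_j$ is zero, so identical voters never yield a size-decreasing rule. For unequal voters we can settle each population separately. We also treat fixed unknown dispersions, through the *joint* maximum likelihood rule
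$$\zeta_d^{\rm joint}(A_1,\dots,A_n)=\arg\max_a\ \sup_{\phi_1,\dots,\phi_n>0}\ \prod_iP_{\phi_i}(A_i\mid a).$$

**Theorem 4.** *Let $d$ be separable with $\Delta f>0$, and let $\mu$ be any population on $(0,\infty)$ with at least two points in its support. The following are equivalent:*

1. *$g$ is strictly increasing on $\{1,\dots,m-1\}$;*
2. *$\zeta_{d,\mu}$ is size-decreasing;*
3. *$\zeta_d^{\rm joint}$ is size-decreasing.*

*Proof.* Let $I=[\min d,\max d]$. Each of the two rules maximizes $\sum_iR(d(a,A_i))$, where respectively
$$R(x)=\ln\sum_\phi\mu(\phi)\frac{\phi^x}{\beta(\phi)}\qquad\text{or}\qquad R(x)=\sup_{\phi>0}\ln\frac{\phi^x}{\beta(\phi)}.$$
Each rule is therefore $F_w$, with $w_j=R(x_j)-R(x_j+\Delta f)$.

We claim that both functions are strictly convex on $I$. For the first, $R''$ is the variance of $\ln\phi$ under a distribution with the same support as $\mu$.

The second is convex as a supremum of affine functions, and is finite on $I$ because $\beta(\phi)\ge\phi^x$ there. It is the Legendre transform of $\Lambda(\theta)=\ln\beta(e^\theta)$. As $d$ is not constant, $\Lambda''>0$ and $\Lambda'$ maps $\mathbb R$ onto the interior of $I$. So $R'=(\Lambda')^{-1}$ is strictly increasing on that interior. Thus $R$ is affine on no subinterval of $I$, which proves the claim.

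It follows that $x\mapsto R(x)-R(x+\Delta f)$ is strictly decreasing. Since $x_j=f(1)+g(j)$, we have $w_j>w_{j+1}$ exactly when $g(j)<g(j+1)$. Proposition 1 concludes the proof. ∎

**Example 3.** Let $d(a,A)=\alpha|A\setminus\{a\}|+\alpha'|\{a\}\setminus A|$ with $\alpha,\alpha'>0$. ALY motivate size-decreasing rules when $\alpha\ge\alpha'$, by showing that the expected size then grows with $\phi$. Here $g(j)=\alpha j$, so both rules of Theorem 4 are size-decreasing for all $\alpha,\alpha'>0$. The case $\alpha=\alpha'$ is the Condorcet noise. Under it, standard approval voting ceases to be the maximum likelihood rule as soon as the population has two types.

## 5 Unknown Noise and Fitted Weights

Let $W=\{z:z_1\ge\dots\ge z_{m-1}\ge0\}$. We now assume only that the weights of the noise lie in $W$. This holds for $P_\mu$ whenever $\Delta\psi_d\ge0$, the dispersions are at most $1$, and the conditions of Theorem 2, Corollary 3 or Theorem 4 are met.

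For a rule $F$ defined for all $n$, the error probability and the error exponent are
$$\operatorname{err}_n(F,P)=\max_a\Pr[F(A_1,\dots,A_n)\ne\{a\}\mid a],\qquad \mathcal E(F,P)=\liminf_{n\to\infty}\frac{-\ln\operatorname{err}_n(F,P)}n.$$
We measure the information in one ballot by the squared Hellinger distance between two truths $a\neq b$:
$$H=H(P)=1-\sum_A\sqrt{P(A\mid a)P(A\mid b)}=\sum_{j=1}^{m-1}\binom{m-2}{j-1}(\sqrt{u_j}-\sqrt{v_j})^2.$$

### 5.1 The Rule and Its Guarantee

Let $p_j$ be the probability that a ballot has size $j$. Put $U(A)=p_{|A|}/\binom m{|A|}$ and $M_j(t)=1-\frac jm+\frac jme^t$. Then
$$P(A\mid a)=U(A)\,\frac{e^{w_{|A|}\mathbb 1[a\in A]}}{M_{|A|}(w_{|A|})}.\tag{3}$$
Conversely, (3) defines a noise $P_{p,w}$ for every positive probability vector $p$ and every $w$.

**Definition 3 (Fitted Rule).** For an alternative $c$, let
$$L_z(c)=\frac{e^{app_z(c)}}{\prod_iM_{|A_i|}(z_{|A_i|})},\qquad S(c)=\sup_{z\in W}L_z(c).$$
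The rule $\zeta^*$ returns the maximizers of $S$.

By (3), this rule maximizes the likelihood jointly over the truth and the weights. Computing $\ln S(c)$ is a concave maximization in $m-1$ variables.

**Theorem 5.** *Let $P$ have weights in $W$. For $\varepsilon\in(0,1)$, put $K=\lceil\varepsilon^{-1}\ln(n\ln(nm))\rceil$. Then*
$$\operatorname{err}_n(\zeta^*,P)\le e^2m^{K+1}\left(1-\frac{m-1}mH\right)^{(1-\varepsilon)n}.$$
*In particular, $\mathcal E(\zeta^*,P)\ge(1-1/m)H$.*

*Proof.* Let $\lambda=1-\varepsilon$ and condition on the ballot sizes. Write $\mathbb E_0$ for expectation when the ballots are independent and uniform among the sets of their respective sizes. Then $\mathbb E_0L_z(c)=1$ for all $z$ and $c$.

*Step 1: we show that $\mathbb E_0S(c)^\lambda\le e^2m^K$.* We use the block structure familiar from isotonic regression. Fix a profile and write $\ln L_z(c)=\sum_j\ell_j(z_j)$, where
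$$\ell_j(t)=\sum_{i:\,|A_i|=j}\big(t\,\mathbb 1[c\in A_i]-\ln M_j(t)\big).$$
Each voter's term is concave, vanishes at $0$, and is at most $t$ for $t\ge0$.

Let $T=\lambda^{-K}/n\ge\ln(nm)$. If a voter omits $c$, her term is decreasing. Otherwise it equals $-\ln(\frac jm+(1-\frac jm)e^{-t})$, and gains at most $me^{-T}\le1/n$ beyond $T$. Truncating the weights at $T$ thus costs at most $1$. Hence a maximizer $\hat z$ of $L_z(c)$ over $W\cap[0,T]^{m-1}$ satisfies $\ln L_{\hat z}(c)\ge\ln S(c)-1$.

For a positive value $t$ taken by $\hat z$, let $J=\{j:\hat z_j=t\}$ and $\ell_J=\sum_{j\in J}\ell_j$. Lowering all coordinates in $J$ slightly is feasible, so $\ell_J'(t)\ge0$. Concavity then gives $\ell_J(t)\ge0$, and $\ell_J(t')\ge\lambda\ell_J(t)$ for $t'\in[\lambda t,t]$.

Round $\hat z$ down to the grid $\{0\}\cup\{\lambda^{-k}/n:0\le k<K\}$, obtaining $z'\in W$. A value $t\ge1/n$ is rounded into $[\lambda t,t]$. The values below $1/n$ become $0$, and they contributed at most $1$ in total. Therefore
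$$\ln L_{z'}(c)\ge\lambda(\ln S(c)-2).$$
A grid vector in $W$ is determined by how many of its coordinates reach each of the $K$ positive levels, so there are at most $m^K$ such vectors. Bounding $S(c)^\lambda$ by $e^2$ times the sum of $L_z(c)$ over them, and taking expectations, proves the claim.

*Step 2: negative correlation.* For $a\ne b$, let $X_i=\mathbb 1[a\in A_i]$ and $Y_i=\mathbb 1[b\in A_i]$. For coordinatewise nondecreasing $f_1,f_2$,
$$\mathbb E_0[f_1(X)f_2(Y)]\le\mathbb E_0f_1(X)\;\mathbb E_0f_2(Y).\tag{4}$$
This is an instance of negative association (Joag-Dev and Proschan 1983). To check it directly, replace the pairs $(X_i,Y_i)$ one at a time by pairs of independent variables with the same marginals. Given the other pairs, a replacement changes the expectation by $-\operatorname{Cov}(X_i,Y_i)$ times the product of the increments of $f_1$ and $f_2$ in coordinate $i$. This change is nonnegative, because the covariance for size $j$ is $-j(m-j)/(m^2(m-1))$.

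*Step 3: the error bound.* Let $a$ be the truth, and let $w$ be the weights of $P$. Put $L=L_w(a)$ and
$$B=\mathbb E_0\sqrt L=\prod_iB_{|A_i|},\qquad B_j=\frac{M_j(w_j/2)}{\sqrt{M_j(w_j)}}.$$
Since $w/2\in W$, we have $S(a)\ge L_{w/2}(a)=\sqrt L/B$. For $b\ne a$, it follows from (3) that
$$\begin{aligned}
\Pr[S(b)\ge S(a)\mid\text{sizes}]&\le\mathbb E_0\Big[L\,\big(BS(b)/\sqrt L\big)^\lambda\Big]\\
&\le B^\lambda\;\mathbb E_0L^{1-\lambda/2}\;\mathbb E_0S(b)^\lambda\\
&\le e^2m^KB^{2\lambda}.
\end{aligned}$$
The second line uses (4), which applies because vectors in $W$ are nonnegative. The third uses Step 1 and Hölder's inequality $\mathbb E_0[(\sqrt L)^\lambda L^{1-\lambda}]\le B^\lambda$.

Averaging over the sizes, Jensen's inequality gives $\mathbb EB^{2\lambda}\le(\sum_jp_jB_j^2)^{\lambda n}$. With $\pi=j/m$,
$$\begin{aligned}
p_j(1-B_j^2)&=\binom mj\Big[\pi u_j+(1-\pi)v_j-\big(\pi\sqrt{u_j}+(1-\pi)\sqrt{v_j}\big)^2\Big]\\
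&=\binom mj\pi(1-\pi)(\sqrt{u_j}-\sqrt{v_j})^2\\
&=\frac{m-1}m\binom{m-2}{j-1}(\sqrt{u_j}-\sqrt{v_j})^2.
\end{aligned}$$
Thus $\sum_jp_jB_j^2=1-\frac{m-1}mH$. A union bound over $b$ proves the first assertion. For the second, let $n\to\infty$ and then $\varepsilon\to0$. ∎

The dispersions need not be random.

**Corollary 6.** *Let the voters have fixed dispersions $\phi_1,\dots,\phi_n$ with empirical distribution $\mu$, and suppose that $P_\mu$ has weights in $W$. Then the error bound of Theorem 5 holds with $H=H(P_\mu)$ and an extra factor $(n+1)^{4m}$.*

*Proof.* Fix the truth $a$ and $b\ne a$. Classify ballots by their size and by whether they contain $a$ and $b$. There are at most $4m$ classes, and the event $S(b)\ge S(a)$ depends only on their frequencies.

Let $P_i$ be the class distribution of voter $i$, and let $\bar P$ be the average of the $P_i$. For a frequency vector $q$, put $r_k=q_k/\bar P(k)$. By the AM–GM inequality,
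$$\Pr[q]\prod_kr_k^{nq_k}\le\prod_i\sum_kP_i(k)r_k\le\Big(\sum_k\bar P(k)r_k\Big)^n=1.$$
So $\Pr[q]\le e^{-n\,\mathrm{KL}(q\|\bar P)}$, where KL is relative entropy. Under independent draws from $\bar P$, the probability of $q$ is at least $(n+1)^{-4m}e^{-n\,\mathrm{KL}(q\|\bar P)}$ (Cover and Thomas 2006, Theorem 11.1.4). Sum over the relevant $q$, apply the bound of Step 3 above, and sum over $b$. ∎

### 5.2 Optimality

Call a noise *regular* if its weights are positive and strictly decreasing. Every regular noise is an anonymous Mallows noise satisfying the condition of ALY.

**Theorem 7.** *Fix $m\ge3$.*

1. *For each noise $P$, the largest exponent of any rule is $-\ln(1-H(P))$.*
2. *For every rule $F$ and every $\kappa>1-1/m$, some regular noise $P$ has $\mathcal E(F,P)<\kappa H(P)$.*
3. *For every $z\in\mathbb R^{m-1}$ and every $\kappa>0$, some regular noise $P$ has $\mathcal E(F_z,P)<\kappa H(P)$.*

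*Proof.* We use the standard change of measure. Let $Q$ be a positive distribution on ballots, and suppose that $Q^n[F\ne\{a\}]\ge1/2$ for infinitely many $n$. By the law of large numbers for the log-likelihood ratio, along these $n$ the same event has probability at least $e^{-n\,\mathrm{KL}(Q\|P(\cdot\mid a))-o(n)}$ under $P(\cdot\mid a)$. Hence
$$\mathcal E(F,P)\le\mathrm{KL}(Q\,\|\,P(\cdot\mid a)).\tag{5}$$
For any $Q$ and any two alternatives, this supposition holds for at least one of the two.

*Part 1.* Markov's inequality, applied to the square root of the likelihood ratio, bounds the error of the maximum likelihood rule by $(m-1)(1-H)^n$. Conversely, let $Q=\sqrt{P(\cdot\mid a)P(\cdot\mid b)}/(1-H)$. Its relative entropies to the two distributions are equal by neutrality, and they sum to $-2\ln(1-H)$. Now apply (5).

*Preparation for Parts 2 and 3.* For a size distribution $p$, define
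$$\langle z,z'\rangle=\sum_jp_j\frac jm\Big(1-\frac jm\Big)z_jz_j',\qquad \xi_{z,c}(A)=z_{|A|}\Big(\mathbb 1[c\in A]-\frac{|A|}m\Big).$$
Under $U$ these functions have mean zero, and for $a\ne b$,
$$\mathbb E_U[\xi_{z,a}\xi_{z',a}]=\langle z,z'\rangle,\qquad \mathbb E_U[\xi_{z,a}\xi_{z',b}]=-\frac{\langle z,z'\rangle}{m-1}.$$
Consider two probability distributions $U(1+t\xi+O(t^2))$ and $U(1+t\xi'+O(t^2))$, with $t\to0^+$. By Taylor expansion, up to $O(t^3)$, their relative entropy is $\frac{t^2}2\mathbb E_U(\xi-\xi')^2$ and their squared Hellinger distance is $\frac{t^2}8\mathbb E_U(\xi-\xi')^2$. For a unit vector $w$, formula (3) then gives
$$P_{p,tw}(\cdot\mid c)=U\big(1+t\xi_{w,c}+O(t^2)\big),\qquad H(P_{p,tw})=\frac{mt^2}{4(m-1)}+O(t^3).$$

Let $\mathbf e=(1,0,\dots,0)$ and $\mathbf 1=(1,\dots,1)$. Both are limits of positive, strictly decreasing vectors. Let $p_1\to0$ with the other $p_j$ equal. The cosine between $\mathbf e$ and $\mathbf 1$ then tends to $0$. So does the cosine between $\mathbf e$ and any fixed vector that is not a multiple of $\mathbf e$.

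*Part 2.* Given $\rho>0$, choose $p$ and positive, strictly decreasing unit vectors $w,w'$ with $\langle w,w'\rangle<\rho$. Let $Q$ be the average of $P_{p,tw}(\cdot\mid a)$ and $P_{p,tw'}(\cdot\mid b)$. Its relative entropy to either one is
$$\frac{t^2}8\mathbb E_U(\xi_{w,a}-\xi_{w',b})^2+O(t^3)=\frac{(m-1+\langle w,w'\rangle)t^2}{4(m-1)}+O(t^3).$$
By (5), one of the two noises has $\mathcal E/H\le(m-1+\rho)/m+O(t)$. Take $\rho$, and then $t$, small enough.

*Part 3.* If $z=0$, the rule always ties and has exponent $0$. Otherwise, given $\rho>0$, choose $p$ and a positive, strictly decreasing unit vector $w$ whose cosine with $z$ is less than $\rho$ in absolute value. We can take $w$ close in direction to $\mathbf 1$ if $z$ is a multiple of $\mathbf e$, and close in direction to $\mathbf e$ if not. Rescale $z$ to unit length, which does not change $F_z$.

Let $\eta=\xi_{z,a}-\xi_{z,b}$, so that $\sum_i\eta(A_i)=app_z(a)-app_z(b)$. For small $t$, the function $Q=P_{p,tw}(\cdot\mid a)-\rho tU\eta$ is a positive probability distribution, and
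$$\mathbb E_Q\eta=\frac{mt}{m-1}\big(\langle w,z\rangle-2\rho\big)+O(t^2)<0.$$
So under $Q$, alternative $b$ beats $a$ with probability tending to one. By (5),
$$\mathcal E(F_z,P_{p,tw})\le\frac{m\rho^2t^2}{m-1}+O(t^3)=(4\rho^2+O(t))\,H(P_{p,tw}).$$
Again take $\rho$, and then $t$, small enough. ∎

**Interpretation.** Large crowds are needed when $H$ is small, and then the optimal exponent is $H+O(H^2)$. In this regime, as the target error tends to zero, $\zeta^*$ needs at most about $m/(m-1)$ times as many voters as a rule that knows the distance and the population. No rule guarantees a smaller factor. Any fixed weights can lose an unbounded factor. This includes the standard approval, Jaccard and Condorcet plug-in rules tested by ALY.

## 6 Conclusion

We extended the characterization of size-decreasing maximum likelihood rules from identical voters to arbitrary populations. One more inequality for each pair of consecutive sizes is necessary and sufficient, and it depends only on the two extreme reliabilities. For separable noise with unequal voters, the rule is size-decreasing exactly when the size penalty is strictly increasing. When the weights are unknown, fitting them to the profile guarantees the exponent $(1-1/m)H$, and this constant is optimal.

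The results have two limitations. They assume independent ballots and neutral noise, so they do not cover a wrong answer that misleads many voters in the same way. Also, the guarantee for $\zeta^*$ is close to the known-noise optimum only when $H$ is small and the electorate is large. We have not tested the rule on annotation data.
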